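# Dynamic Intervention Design in Unknown Nonlinear Network Games with Bounded Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator wishes to steer $N$ best-responding agents to a target profile while knowing neither their utilities nor their network. Existing data-driven designs do this for quadratic games. We treat games with no parametric form. Actions lie in compact intervals, utilities are strongly concave in the own action, and marginal utilities are smooth or bi-Lipschitz functions of an unknown additive aggregate of the other actions. The uncontrolled dynamics may be unstable. The intervention that sustains the target is assumed to lie strictly within the budget.

We give an integral-type protocol that needs no historical data. If the budget can offset the neighbors' influence at every profile, the actions converge from every initial condition. Each agent's squared error, summed over all time, is then $O(\log N)$ for fixed regularity, coupling and budget bounds. Under further smoothness with known bounds, convergence is geometric after $O(N\log N)$ rounds.

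For smaller budgets we find the exact worst-case condition for global steering. A randomized variant succeeds almost surely whenever a fully informed regulator can steer globally with the same budget. Without the aggregate structure, every protocol needs exponentially many rounds on some game.

## I. Introduction

Network games describe firms, households and other decision makers whose returns depend on an aggregate of their neighbors' actions [2], [3]. Their equilibria are usually inefficient, and a regulator can improve them by taxing or subsidizing individual actions [4]. The right intervention depends on the utilities and the network, which the regulator rarely knows.

Feedback can replace some of this knowledge. The adaptive schemes of [5] and [6] use, respectively, a parametric model of the agents and access to their marginal externalities. The protocols of [7] concern strongly monotone games. The recent design in [8] tolerates noise and attains regret $O(\sqrt t\log t)$. It assumes polynomial marginal costs, a monotonicity condition, and equilibrium play in every round.

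Chen and Monshizadeh [1] dropped all stability assumptions on the agents' dynamics. For quadratic games, they compute a stabilizing PI protocol from recorded data. Under a budget constraint their guarantee is local, and it requires unit curvatures and a bound on the budget margin. They leave nonlinear games open.

The main obstacle is that each best response is then an unknown function of $N-1$ variables. General methods of nonlinear adaptive control give guarantees in terms of the size of a model set or a kernel norm [10], [11], and these can grow exponentially with $N$. Moreover, on an unbounded state space, large Lipschitz uncertainty defeats every feedback law, already for scalar systems [9].

In this work we take the action sets to be compact and show that the network structure removes the exponential cost.

- One protocol, which knows no parameter of the game, has total squared error $O(\log N)$ per agent when the budget is large enough (Theorem 1).
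- For smaller budgets, it converges globally under an explicit condition. The condition is necessary in the worst case, even for a fully informed regulator (Theorem 2).
- With more smoothness and known bounds, a second mode of operation gives a uniform geometric rate (Theorem 3).
- With random exploration, ignorance of the game costs no budget (Theorem 4).
- Exponential time can be unavoidable if the aggregate structure or the budget condition is dropped (Theorem 5).

Several tools are borrowed. The $\log N$ cost of exponential weights for linear prediction is classical [12]. Choosing the input as the zero of a score is the idea of defensive forecasting [13]. Unknown monotone links have been learned from independent samples in [14] and, through calibration, in [15]. Online calibration against thresholds appears in [16], with regret of order $\sqrt t$. For nonmonotone links we combine a Fourier expansion, as in [17], with the Poisson estimator [18], in the spirit of Bernoulli factories [19]. The step specific to this paper is an *exact* representation of the game whose relative entropy is $O(\log N)$. Exactness is what makes the total error finite.

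Section II states the problem. Section III presents the protocol, and Section IV treats tight budgets. Section V gives the lower bounds, Section VI discusses Cournot competition, and Section VII concludes.

*Notation.* We write $t_+=\max\{t,0\}$ and set $\operatorname{sgn}0=1$. The map $\operatorname{sat}$ is the projection onto $[-1,1]$. Absolute values, minima and inequalities of vectors are taken entrywise. Relative entropy is denoted by $\mathrm{KL}$. The letter $c$ denotes positive constants, which are absolute unless stated otherwise. Throughout, $N\ge2$ and $\Lambda=\log(2N)$.

## II. Problem formulation

### A. Network games

Agent $n\in\mathcal N=\{1,\dots,N\}$ chooses $x_n$ in a compact interval $X_n$. Given the intervention $u_n$, its payoff is

$$U_n(x_n,s_n(x))+u_nx_n,\qquad s_n(x)=\sum_{m\ne n}\psi_{nm}(x_m). \tag{1}$$

**Assumption 1.** Each $U_n$ is continuous. In its first argument it is differentiable and $q_n$-strongly concave, with $q_n>0$. Each $\psi_{nm}$ is $P_{nm}$-Lipschitz.

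We set $P_{nn}=0$. The functions $\psi_{nm}$ need not be linear or monotone. Additively separable aggregates of this kind are standard [20]. The utilities of [1] are the case of quadratic $U_n$ and linear $\psi_{nm}$.

### B. Best response dynamics

The regulator observes $x(k)$ and announces $u(k)$. All agents then update simultaneously:

$$x_n(k+1)=\arg\max_{y\in X_n}\;U_n(y,s_n(x(k)))+u_n(k)y. \tag{2}$$

We assume neither stability of (2) nor uniqueness of its equilibria.

### C. Target action profile

Let $x^*\in\prod_nX_n$ be the target, and let $e=x-x^*$. After changing units and shifting and rescaling $s_n$, we have

$$|e_n|\le1\ \text{on }X_n,\qquad \psi_{nm}(x_m^*)=0,\qquad \sum_mP_{nm}\le1.$$

Thus $s_n\in[-1,1]$, and we take $U_n$ to be defined for all $s$ in this interval. Define

$$\varphi_n(s)=-\partial_1U_n(x_n^*,s),\qquad u_n^*=\varphi_n(0).$$

The intervention $\varphi_n(s)$ makes $x_n^*$ the best response to $s$. The optimality condition in (2), combined with strong concavity, gives

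$$\big(u_n(k)-\varphi_n(s_n(x(k)))\big)\,e_n(k+1)\ \ge\ q_n\,e_n(k+1)^2. \tag{3}$$

**Assumption 2.** For each $n$, one of the following holds on $[-1,1]$.

- **(M)** The function $\varphi_n$ is monotone, and $\ell_n|s-s'|\le|\varphi_n(s)-\varphi_n(s')|\le L_n|s-s'|$ with $\ell_n>0$.
- **(S)** The function $\varphi_n$ is $C^3$, and its first three derivatives are bounded by $L_n>0$.

Case (M) covers uniformly strict complements or substitutes. Case (S) needs no monotonicity. The constant $L_n$ measures the total influence on agent $n$ and may be arbitrarily large.

The budget constraint is $u_n(k)\in\mathcal C_n=[\underline u_n,\overline u_n]$. We write $\Delta_n=\overline u_n-\underline u_n$. As in [1], the target must be strictly affordable.

**Assumption 3.** For each $n$, the margin $\rho_n=\min\{u_n^*-\underline u_n,\ \overline u_n-u_n^*\}$ is positive.

We call the budget *ample* if $\varphi_n(s_n(x))\in\mathcal C_n$ for all $n$ and $x$.

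**Problem 1.** Given only $x^*$, the sets $X_n$ and $\mathcal C_n$, and the observed actions, choose interventions within the budget so that $x(k)\to x^*$ from every initial profile.

## III. Intervention protocol

The regulator runs one copy of the protocol for each agent. We fix an agent $n$ and drop its index from $u$, $g$, $s$, $\varphi$, $\psi_{nm}$, $P_{nm}$ and the constants.

A *test* is a function $f(u,x)$ with values in $[-1,1]$. A *prior* $\Pi$ is a probability distribution on an indexed family of tests. The protocol keeps one integrator per test:

$$z_{k+1}(f)=z_k(f)+g(k)f(u(k),x(k)),\qquad z_0(f)=0. \tag{4a}$$

The input $g(k)$ is the error, truncated to prevent windup:

$$g(k)=\begin{cases}\max\{e_n(k+1),0\},&u(k)=\overline u,\\ \min\{e_n(k+1),0\},&u(k)=\underline u,\\ e_n(k+1),&\text{otherwise.}\end{cases} \tag{4b}$$

Let $V_k=\sum_{j<k}g(j)^2$ and $\eta_k=\sqrt{\Lambda/(\Lambda+V_k)}$. Define the score

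$$F_k(u)=\int f(u,x(k))\exp(\eta_kz_k(f))\,d\Pi(f). \tag{4c}$$

For the priors below, $F_k$ is continuous and strictly increasing on $\mathcal C$. The intervention $u(k)$ is its zero. If $F_k<0$ on all of $\mathcal C$, we take $u(k)=\overline u$. If $F_k>0$ on all of $\mathcal C$, we take $u(k)=\underline u$. In every case,

$$g(k)F_k(u(k))\le0. \tag{5}$$

We use the following priors, none of which depends on the unknown game.

**The prior $\Pi_0$** gives mass $1/4$ to each of the constants $\pm1$. The remaining mass is spread uniformly over the tests $\pm\operatorname{sgn}(e_m-\theta)$, with $m\in\mathcal N$ and $\theta\in[-1,1]$.

**The prior $\Pi_{\rm M}$** is the equal mixture of $\Pi_0$ and the uniform distribution on the tests $\operatorname{sgn}(u-\theta)$, $\theta\in\mathcal C$.

**The prior $\Pi_{\rm S}$** gives mass $1/2$ to the test $(u-\underline u)/\Delta$. With the remaining probability it draws the test

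$$\cos\Big(\alpha+\delta_j\sum_{i=1}^D\zeta_i(x)\Big),\qquad \delta_j=\frac1{\max\{j,1\}}. \tag{6}$$

Here $j\ge0$ has probability $p_j=1/((j+1)(j+2))$, and $\alpha$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$. The number $D$ is Poisson with mean $\lambda_j=j/\sin\delta_j$. The tests $\zeta_i$ are independent draws from $\Pi_0$.

For a distribution $\mu$ on tests, write $F^\mu(u,x)=\int f(u,x)\,d\mu(f)$.

**Lemma 1.** *Let $g(j)\in[-1,1]$ be any sequence for which (4a), (4c) and (5) hold. Suppose that $\mathrm{KL}(\mu\|\Pi)\le K$ and*

$$\sum_{j<k}g(j)F^\mu(u(j),x(j))\ge\gamma V_k-R,$$

*where $0<\gamma\le1$ and $R\ge0$. Then*

$$V_k\le\frac{2(2+K/\Lambda)^2\Lambda}{\gamma^2}+\frac{2R}\gamma .$$

*Proof.* Let $\Phi_j(\eta)=\eta^{-1}\log\int\exp(\eta z_j)\,d\Pi$. This is nondecreasing in $\eta$, by Jensen's inequality. Apply Hoeffding's lemma to the distribution proportional to $\exp(\eta_jz_j)\,d\Pi$. With (5), it gives

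$$\Phi_{j+1}(\eta_{j+1})\le\Phi_{j+1}(\eta_j)\le\Phi_j(\eta_j)+\tfrac12\eta_jg(j)^2.$$

Since $g(j)^2\le1\le\Lambda$, the last term is at most $\sqrt{2\Lambda}\,\big(\sqrt{\Lambda+V_{j+1}}-\sqrt{\Lambda+V_j}\big)$. Summing gives $\Phi_k(\eta_k)\le2\sqrt{\Lambda(\Lambda+V_k)}$.

Put $A=2+K/\Lambda$. The variational formula for relative entropy yields

$$\gamma V_k-R\le\int z_k\,d\mu\le\Phi_k(\eta_k)+\frac K{\eta_k}\le A\sqrt{\Lambda(\Lambda+V_k)}.$$

If $V_k\le\Lambda$, the claim is immediate. Otherwise the right side is at most $A\sqrt{2\Lambda V_k}\le\gamma V_k/2+A^2\Lambda/\gamma$, and the claim follows. ∎

We call $\mu$ a *certificate with margin $\kappa$* if, for all $u\in\mathcal C$ and all $x$, the value $F^\mu(u,x)$ has the sign of $u-\varphi(s(x))$ and magnitude at least $\kappa|u-\varphi(s(x))|$. Certificates appear only in the analysis. To construct them, we first write the aggregate as the mean of a random sign.

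**Lemma 2.** *There is a distribution $\nu$ with $d\nu/d\Pi_0\le2N$ and $F^\nu=s(x)/2$.*

*Proof.* View $\psi_m$ as a function of $e_m$, extended by constants to $[-1,1]$. Then

$$\psi_m(e_m)=b_m+\tfrac12\int_{-1}^1\psi_m'(\theta)\operatorname{sgn}(e_m-\theta)\,d\theta,$$

where $b_m=(\psi_m(1)+\psi_m(-1))/2$ satisfies $|b_m|\le P_m$.

Give the test $\operatorname{sgn}(\psi_m'(\theta))\operatorname{sgn}(e_m-\theta)$ the density $|\psi_m'(\theta)|/4\le1/4$. These tests receive total mass at most $1/2$. Divide the rest between the constants $+1$ and $-1$ so that the difference of their masses is $\sum_mb_m/2\in[-1/2,1/2]$. Then $F^\nu=s/2$.

The prior $\Pi_0$ has density $1/(8N)$ on the threshold tests and atoms of mass $1/4$. The bound on $d\nu/d\Pi_0$ follows. ∎

**Lemma 3.** *Under (M), there is a certificate with margin $1/(4L+\Delta)$ and $\mathrm{KL}(\mu\|\Pi_{\rm M})\le\log(4NL/\ell)$.*

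*Proof.* Replacing $s$ by $-s$ if needed, we take $\varphi$ increasing. Extend it to $\mathbb R$ with slope $L$, and let $h=\varphi^{-1}$. Then $1/L\le h'\le1/\ell$ almost everywhere, and $h(u^*)=0$. The increment $J=h(\overline u)-h(\underline u)$ lies in $[\Delta/L,\ 2+\Delta/L]$. For $u\in\mathcal C$,

$$h(u)-s(x)=b+\tfrac12\int_{\mathcal C}h'(\theta)\operatorname{sgn}(u-\theta)\,d\theta-s(x),$$

where $b=(h(\overline u)+h(\underline u))/2$. Since $u^*\in\mathcal C$, we have $|b|\le J/2$.

Apply Lemma 2 to $-s$. The right side becomes a nonnegative combination of tests with total mass $Z=|b|+J/2+2\le4+\Delta/L$. Let $\mu$ be this combination divided by $Z$. Then

$$F^\mu=\big(h(u)-h(\varphi(s))\big)/Z,$$

so the margin is at least $1/(LZ)\ge1/(4L+\Delta)$.

On the tests $\operatorname{sgn}(u-\theta)$ we have $d\mu/d\Pi_{\rm M}=h'\Delta/Z\le2L/\ell$. On the other tests this ratio is at most $4N$. ∎

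Without monotonicity, $\varphi$ cannot be inverted. Instead we produce $\varphi(s)$ exactly from a random number of the signs in Lemma 2. Each sign costs at most $\Lambda$ in relative entropy, and smoothness bounds the expected number of signs.

**Lemma 4.** *Under (S), there is a certificate with margin $1/(c(L+\Delta))$ and $\mathrm{KL}(\mu\|\Pi_{\rm S})\le c\Lambda$.*

*Proof.* Let $y=s(x)/2$. If $\zeta$ is drawn from the distribution $\nu$ of Lemma 2, then $\zeta(x)$ is a sign with mean $y$. Hence $\mathbb E\exp(\mathrm i\delta\zeta(x))=\cos\delta+\mathrm iy\sin\delta$.

Now draw the $\zeta_i$ in (6) from $\nu$ instead of $\Pi_0$. The Poisson generating function gives

$$\mathbb E\exp\Big(\mathrm i\delta_j\sum_{i=1}^D\zeta_i(x)\Big)=\exp\big(\lambda_j(\cos\delta_j-1)+\mathrm ijy\big).$$

For fixed $(j,\alpha)$, the mean of the test (6) is therefore exactly

$$m_j\cos(\alpha+jy),\qquad m_j=\exp\big(-j\tan(\delta_j/2)\big)\ge\tfrac12. \tag{7}$$

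The function $y\mapsto\underline u-\varphi(2y)$ on $[-1/2,1/2]$ extends to a $2\pi$-periodic function with $C^3$ norm at most $c(L+\Delta)$. Expand it in a Fourier series and absorb the signs of the coefficients into $\alpha$:

$$\underline u-\varphi(2y)=\sum_{j,\alpha}A_{j\alpha}\cos(\alpha+jy),\qquad A_{j\alpha}\ge0.$$

Parseval's identity for the third derivative and the Cauchy–Schwarz inequality give $\sum_{j,\alpha}(1+j^2)A_{j\alpha}\le c(L+\Delta)$.

By (7), $u-\varphi(s(x))$ is a nonnegative combination of tests. The linear test has weight $\Delta$, and the group $(j,\alpha)$ has weight $A_{j\alpha}/m_j$. Add equal weights to the groups $(0,0)$ and $(0,\pi)$, which are the constants $\pm1$, until the total mass is $Z=c(L+\Delta)$ for a sufficiently large absolute $c$. Dividing by $Z$ gives a distribution $\mu$ with

$$F^\mu=\big(u-\varphi(s(x))\big)/Z.$$

The group weights $\omega_{j\alpha}$ of $\mu$ satisfy $\sum(1+j^2)\omega_{j\alpha}\le c$. Given $j$, the number $D$ has the same law under $\mu$ and $\Pi_{\rm S}$. The chain rule gives

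$$\mathrm{KL}(\mu\|\Pi_{\rm S})\le\log2+\sum_{j,\alpha}\omega_{j\alpha}\Big(\log\frac4{p_j}+\lambda_j\,\mathrm{KL}(\nu\|\Pi_0)\Big).$$

Since $\lambda_j\le2j^2$ and $\mathrm{KL}(\nu\|\Pi_0)\le\Lambda$, this is at most $c\Lambda$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and run (4) with $\Pi=(\Pi_{\rm M}+\Pi_{\rm S})/2$. For every initial profile and every agent $n$,*

$$\sum_{k\ge0}g_n(k)^2\le\overline V_n:=c\,\xi_n\Big(1+\frac{L_n+\Delta_n}{q_n}\Big)^2\log(2N), \tag{8}$$

*where $\xi_n=1$ under (S) and $\xi_n=(1+\log(L_n/\ell_n))^2$ under (M). Moreover, whenever $g_n(k)\ne e_n(k+1)$,*

$$0<q_n|e_n(k+1)|\le\operatorname{dist}\big(\varphi_n(s_n(x(k))),\mathcal C_n\big). \tag{9}$$

*In particular, if the budget is ample, then $\sum_{k\ge1}e_n(k)^2\le\overline V_n$ for all $n$, and $x(k)\to x^*$.*

*Proof.* Take the certificate from Lemma 3 or Lemma 4, and let $\kappa$ be its margin. Mixing the two priors adds at most $\log2$ to its relative entropy. Since $g_n(k)$ is either $0$ or $e_n(k+1)$, inequality (3) gives

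$$g_n(k)F^\mu(u_n(k),x(k))\ge\kappa q_n\,g_n(k)^2.$$

Lemma 1, with $\gamma=\min\{1,\kappa q_n\}$ and $R=0$, proves (8).

Suppose that $g_n(k)\ne e_n(k+1)$ and $u_n(k)=\overline u_n$. Then $e_n(k+1)<0$, and (3) gives $\varphi_n(s_n(x(k)))-\overline u_n\ge q_n|e_n(k+1)|$. The other endpoint is symmetric, so (9) holds. With an ample budget, (9) is impossible, and hence $g_n(k)=e_n(k+1)$ for all $k$. ∎

**Remark 1.** The proof uses only the response of agent $n$. Hence (8) and (9) hold however the other agents behave. They also hold if the protocol is run on a subsequence of rounds, with its state frozen in between.

For a guarantee of this kind, the order $\log N$ is optimal. Let $x^*=0$ and $x_n(k+1)=\operatorname{sat}(x_m(k)/2+u_n(k))$, where $m$ is uniform among $2^d$ agents. Let these agents display the binary digits of their labels as actions $\pm1$. In each of $d$ rounds, $x_m(k)$ is a fair sign given everything the regulator has seen. Every protocol then has expected total squared error at least $d/8$.

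**Remark 2.** Under (M), the prior $\Pi_{\rm M}$ alone suffices. The integrators are then step functions of $\theta$ with at most $k$ jumps, and $F_k$ is piecewise linear. Thus $u_n(k)$ is computed exactly with $O(Nk)$ arithmetic operations and exponentials. We make no claim of computational efficiency for $\Pi_{\rm S}$.

**Remark 3.** Suppose that the action of agent $n$ stays in $X_n$ but differs from the best response by at most $\epsilon(k)$. For a given $u(k)$, the map (4b) is 1-Lipschitz in the error. Lemma 1 then applies with $R=3\sum_{j<k}\epsilon(j)$. With an ample budget, convergence therefore survives summable response errors.

## IV. Intervention with budget constraints

If the budget is not ample, a group of agents may hold one another away from the target. To describe when this can happen, define

$$\Gamma_{nm}=\frac{L_nP_{nm}}{q_n},\qquad \beta_n=\frac{\rho_n}{q_n}.$$

The matrix $\Gamma$ bounds the slopes of the best responses. The number $\beta_n$ is the budget margin in units of action. Since $|\varphi_n(s_n(x))-u_n^*|\le L_n(P|e|)_n$, inequality (9) gives

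$$|e_n(k+1)|\le\max\big\{|g_n(k)|,\ (\Gamma|e(k)|)_n-\beta_n\big\}. \tag{10}$$

A *trap* is a nonzero $a\in[0,1]^N$ such that $(\Gamma a)_n\ge a_n+\beta_n$ whenever $a_n>0$. Let

$$\sigma=\inf_{a\in[0,1]^N\setminus\{0\}}\ \max_{n:\,a_n>0}\big(a_n+\beta_n-(\Gamma a)_n\big).$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If there is no trap, then $\sigma>0$, and the protocol of Theorem 1 steers every initial profile to $x^*$. Let $H=N\lceil2/\sigma\rceil$. For $\varepsilon>0$ with $2\varepsilon\|\Gamma\|_\infty\le\sigma$, at most $H\big(1+\varepsilon^{-2}\sum_n\overline V_n\big)$ rounds have $\|e(k)\|_\infty>\varepsilon$.*

*(ii) If there is a trap, then some quadratic game with the same constants $P,L,q,\rho$ and the same budget has an initial profile that no admissible input sequence steers to the target.*

*Proof.* (i) Suppose that $\sigma\le0$, and take a convergent minimizing sequence. Its limit is nonzero because all $\beta_n$ are positive. The limit is then a trap, which is a contradiction. So $\sigma>0$.

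Let $a^0$ be the all-ones vector, and define

$$a^{i+1}=\min\{1,(\Gamma a^i-\beta+\sigma/2)_+\}.$$

This recursion is order preserving, so the sequence is nonincreasing. If $a^i\ne0$, the definition of $\sigma$ provides an $n$ with $a_n^i>0$ and $a_n^{i+1}\le(a_n^i-\sigma/2)_+$. Each coordinate can play this role at most $\lceil2/\sigma\rceil$ times. Hence $a^H=0$.

Call round $j$ *quiet* if $\|g(j)\|_\infty\le\varepsilon$. Suppose that rounds $k-H,\dots,k-1$ are quiet. Induction with (10) gives $|e(k-H+i)|\le a^i+\varepsilon$ for $0\le i\le H$. Thus $\|e(k)\|_\infty\le\varepsilon$.

By (8), at most $\varepsilon^{-2}\sum_n\overline V_n$ rounds are not quiet. This proves the count. Since $\varepsilon$ can be arbitrarily small, $x(k)\to x^*$.

(ii) Let $a$ be a trap with support $S$. Take $X_n=[-1,1]$, $x^*=0$ and $u_n^*=\underline u_n+\rho_n$. Set

$$s_n=\sum_{m\in S}P_{nm}x_m,\qquad U_n=-\tfrac12q_nx_n^2+x_n(L_ns_n-u_n^*).$$

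Suppose that $x_m(k)\ge a_m$ for all $m\in S$. For $n\in S$, every admissible input gives

$$x_n(k+1)\ge\operatorname{sat}\big((\Gamma a)_n-\beta_n\big)\ge a_n.$$

A trajectory started at $a$ therefore stays away from $0$. ∎

**Remark 4.** Let $\Gamma$ be $w>0$ times the adjacency matrix of an undirected graph, and let all $\beta_n=\beta$. Let $d^*$ be the core number, that is, the largest minimum degree of an induced subgraph [21].

If $\beta\le wd^*-1$, the indicator of such a subgraph is a trap. Conversely, the support of a trap has minimum degree above $\beta/w$, so there is no trap if $\beta\ge wd^*$. The critical margin thus lies between $wd^*-1$ and $wd^*$. Traps play a role similar to that of cohesive sets in contagion [22].

Theorem 2 counts the rounds with large error but does not say when they occur. The next result bounds the error at every time.

**Assumption 4.** The regulator knows a constant $B\ge1$ with the following properties for all $n$ and $m$.

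- It bounds $1/q_n$, $L_n$, $\xi_n$, $\Delta_n$ and $1/\rho_n$.
- The target $x_n^*$ is at distance at least $1/B$ from the ends of $X_n$.
- The function $\partial_1U_n$ is $C^2$, with first and second derivatives bounded by $B$.
- The function $\psi_{nm}$ is $C^2$, with $|\psi_{nm}''|\le BP_{nm}$.

**Theorem 3.** *Under Assumptions 1–4, there is a deterministic protocol that respects the budget and, if the budget is ample, satisfies*

$$\|x(k)-x^*\|_\infty\le2^{\,k_0-k},\qquad k_0=cN\log N,$$

*for all $k$ and all initial profiles. If there is no trap, the same protocol satisfies this bound with $k_0=cN^2\log N/\min\{\sigma,1\}^3$. Here $c$ depends only on $B$.*

*Proof.* All constants in this proof depend only on $B$. Let $r(k)=\max\{\|e(k)\|_\infty,\|e(k-1)\|_\infty\}$, and let $r_0<1/B$ be a small constant. Round $k\ge1$ is *local* if $r(k)\le r_0$. All other rounds are *global*, and in them we run the protocol of Theorem 1.

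*Local rounds.* Write $r=r(k)$. Since $x_n(k)$ is interior,

$$u_n(k-1)=-\partial_1U_n\big(x_n(k),s_n(x(k-1))\big).$$

Taylor expansion gives a fixed vector $w_n$ and a fixed number $\hat q_n$, with $\|w_n\|_1\le B$ and $|\hat q_n|\le B$, such that

$$\begin{aligned}u_n(k-1)&=u_n^*+\hat q_ne_n(k)+w_n^\top e(k-1)+O(r^2),\\ \varphi_n(s_n(x(k)))&=u_n^*+w_n^\top e(k)+O(r^2).\end{aligned}$$

If $r=0$, we repeat the last intervention, and the profile stays at $x^*$. Otherwise, we set $u_n(k)=u_n(k-1)+4Brv$, with $v\in[-1,1]$ chosen below. For small $r_0$ this lies in $\mathcal C_n$, and (3) gives $\|e(k+1)\|_\infty\le cr$.

Put $b=(e(k),e(k-1))/r\in[-1,1]^{2N}$. The two expansions give

$$\frac{u_n(k)-\varphi_n(s_n(x(k)))}{4Br}=v-\vartheta_n^\top b+O(r),$$

where $\vartheta_n$ is fixed and $\|\vartheta_n\|_1\le3/4$.

We choose $v$ by a second copy of (4a) and (4c) on the interval $[-1,1]$. Its prior gives mass $1/2$ to the test $v$ and spreads the rest uniformly over the tests $\pm b_i$. Its input is $g=\operatorname{sgn}e_n(k+1)$ if $|e_n(k+1)|>r/4$, which we call a *mistake*. Otherwise its input is $g=0$.

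At a mistake, (3) implies

$$g\,(v-\vartheta_n^\top b)\ge\frac1{16B^2}-O(r)\ge\frac1{32B^2},$$

provided that $r_0$ is small. In particular, $g\ge0$ when $v=1$ and $g\le0$ when $v=-1$, so (5) holds. The function $(v-\vartheta_n^\top b)/2$ is a mixture of these tests with relative entropy at most $\log(8N)$. By Lemma 1, each agent has at most $c\log N$ mistakes.

*Counting rounds.* With an ample budget, put $H=1$ and $\varepsilon=r_0$. Otherwise take $H$ from Theorem 2 and $\varepsilon=\min\{r_0,\sigma/(2B^2)\}$. Let $E$ be the number of rounds that are either global and not quiet, or local with a mistake. Then $E\le cN\log N/\varepsilon^2$.

Call a local round without a mistake *regular*. It gives $\|e(k+1)\|_\infty\le r(k)/4$ and is followed by a local round. The quiet global rounds therefore form at most $E+1$ runs. Each run has length at most $H+1$, because $H+1$ consecutive quiet global rounds force $r\le\varepsilon$. Hence at most $I=E+(H+1)(E+1)$ rounds are not regular.

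Two consecutive regular rounds divide $r$ by at least $4$. Any round multiplies $r$ by at most a constant $c_1\ge1$; in a global round this holds because $r(k+1)\le1<r(k)/r_0$. Grouping the rounds in pairs gives $r(k)\le4c_1(4c_1^2)^I2^{-k}$. Both bounds follow. ∎

The condition of Theorem 2 is exact in the worst case, but a particular game may be steerable despite a trap. An informed regulator might, for instance, push some agents past their targets in order to dislodge others. Random exploration recovers all such cases.

We modify the protocol of Theorem 1 as follows. After each of its rounds with $g(k)\ne e(k+1)$, insert a *burst* of $t\ge1$ rounds, where $t$ has probability $2^{-t}$. During a burst, the interventions are independent and uniform on the budget set, and the protocol's state is frozen.

**Theorem 4.** *Let Assumptions 1–3 hold. Suppose that from every initial profile some admissible input sequence steers (2) to $x^*$. Then the modified protocol gives $x(k)\to x^*$ almost surely, from every initial profile.*

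*Proof.* Let $r=\min_n\rho_n/L_n$ and $\mathcal O=\{x:\|x-x^*\|_\infty<r\}$. By (9), no error is truncated in a round that starts in $\mathcal O$.

From every profile, some finite input sequence ends in $\mathcal O$. The best response is continuous in $(x,u)$, so the same holds for nearby profiles and inputs. By compactness, a burst ends in $\mathcal O$ with probability at least some $p>0$, wherever it starts. By the conditional Borel–Cantelli lemma, if there are infinitely many bursts, then almost surely infinitely many of them end in $\mathcal O$.

By Remark 1, $g(k)\to0$ along the rounds outside bursts, on every sample path. Consider a burst that ends in $\mathcal O$ after $\|g(k)\|_\infty$ has fallen below $r$ for good. By induction, every later round starts in $\mathcal O$ and has no truncation. So no further burst occurs.

Hence there are almost surely finitely many bursts. After the last one, $e(k+1)=g(k)\to0$. ∎

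## V. Limits of intervention

Part (i) below shows that smoothness and bounded influence cannot replace the aggregate in (1). Part (ii) shows that Theorem 4 admits no polynomial time bound. In both parts, $X_n=[-1,1]$, $x^*=u^*=0$ and $q_n=1$. The protocol may be randomized and may know the family from which the game is drawn.

**Theorem 5.** *There are absolute constants $c,L>0$ such that the following holds for all large even $N$. For every protocol, and for each of the two kinds of games below, there are a game of that kind and an initial profile such that, with probability at least $1/2$,*

$$\|x(k)\|_\infty\ge1/5\quad\text{for all }k\le\exp(cN).$$

*(i) Games with an ample budget and payoffs $-x_n^2/2+x_nG_n(x_{-n})+u_nx_n$, where $G_n$ is smooth and $|\partial_mG_n|\le L/N$.*

*(ii) Quadratic games that satisfy Assumptions 1–3 and that an informed regulator steers from every profile in three rounds.*

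*Proof.* (i) We hide a chain of codewords, as is done in query lower bounds [23], [24]. Let $d=N/2$ and $T=\lfloor\exp(cN)\rfloor+1$. Draw $b_1,\dots,b_{T+1}$ independently and uniformly from $\{\pm1\}^d$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ up to $1/16$ and $1$ from $3/16$ on. For $y\in[-1,1]^d$, put $\chi_i=\chi(b_i^\top y/d)$ and

$$G(y)=\frac14\sum_{i=1}^T\chi_i\prod_{i<j\le T}(1-\chi_j)\;b_{i+1}.$$

The weights sum to at most one, so $\|G\|_\infty\le1/4$. Split the agents into two halves, and let each half receive $G$ evaluated at the actions of the other half. The budget $[-1/2,1/2]$ is ample, and the action bounds never bind.

Suppose that $|b_i^\top b_j|\le d/512$ for all $i\ne j$. If $p$ indices satisfy $b_i^\top y\ge d/16$, the Cauchy–Schwarz inequality gives $p^2/256\le p+p^2/512$. Thus $p\le512$. Near any point, at most $512$ of the $\chi_i$ are therefore nonzero, and the derivative bound follows.

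Start both halves at $b_1/4$. Feed the protocol the auxiliary trajectory in which, at time $k$, each half is at $b_{k+1}/4$ plus its last intervention. That intervention is independent of $b_j$ for all $j\ge k+1$. By Hoeffding's inequality and a union bound over $O(T^2)$ events, if $c$ is small, both of the following hold with probability at least $1/2$:

- All pairs $i\neq j$ satisfy $|b_i^\top b_j|\le d/512$.
- For every $k\le T$ and both halves, the last intervention has inner product at most $d/32$ in absolute value with every $b_j$, $j\ge k+1$.

On this event, at each time $k<T$ both halves have $\chi_{k+1}=1$ and $\chi_j=0$ for $j>k+1$. So $G=b_{k+2}/4$, and by induction the auxiliary trajectory is the true one. Each half has inner product at least $7d/32$ with $b_{k+1}$, which gives $\|x(k)\|_\infty\ge1/5$. Averaging over the codewords yields one fixed game.

(ii) Take the budget $[-1,1]$ and random signs $\tau_3,\dots,\tau_N$. Put $y=\frac1{N-2}\sum_{m\ge3}\tau_mx_m$. Consider the quadratic game with best responses

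$$x_1^+=\operatorname{sat}(3x_2+3y+u_1),\qquad x_2^+=\operatorname{sat}(3x_1+3y+u_2),\qquad x_m^+=u_m\quad(m\ge3).$$

An informed regulator first applies $u_m=\tau_m$ for $m\ge3$. It next applies $u_1=u_2=1$ and $u_m=-\tau_m$, which gives $x_1=x_2=1$ and $y=-1$. Applying $u=0$ then gives $x=0$.

Now start from $(1,1,0,\dots,0)$. As long as $y\ge-1/3$, agents $1$ and $2$ stay at $1$. The auxiliary trajectory in which they stay there forever is independent of $\tau$. Along it, Hoeffding's inequality bounds the probability of $y<-1/3$ by $\exp(-(N-2)/18)$ in each round. A union bound and averaging over $\tau$ complete the proof. ∎

## VI. Case study

We work out the results analytically for a nonlinear version of the Cournot market in [1]. Firm $n$ has an arbitrary convex differentiable cost $C_n$ and faces the price

$$p_n(x)=\alpha_n-b_nx_n-D_n(s_n(x)),\qquad b_n>0.$$

Its profit has the form (1), with

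$$q_n=2b_n,\qquad \varphi_n(s)=D_n(s)-\alpha_n+2b_nx_n^*+C_n'(x_n^*).$$

If $D_n'$ lies between two positive constants, then (M) holds, and the efficient protocol of Remark 2 applies. The regulator needs no model of the costs, the demand curves or the pattern of substitution.

Suppose that $\Gamma_{nm}=w$ for every pair of competitors and that all margins equal $\beta$. Consider first one national firm that competes with $N-1$ separate local firms. With linear demand and linear costs, the best response matrix has eigenvalues $\pm w\sqrt{N-1}$. It is therefore unstable in large markets, and an ample budget for the national firm grows linearly with $N$. The core number of this network is one, however. By Theorem 2 and Remark 4, $\beta\ge w$ gives global convergence for every $N$.

If instead all firms compete with one another, a trap exists exactly when $\beta\le w(N-1)-1$. Indeed, the all-ones vector is then a trap, and the converse follows by considering the largest entry of a trap. In this market the worst-case budget grows linearly with $N$, even for an informed regulator.

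## VII. Conclusion

Under Assumptions 1–3, a network game can be steered with no parametric model and no historical data. With an ample budget, each agent's total squared error is logarithmic in $N$ for fixed regularity, coupling and budget bounds. With a tight budget, the absence of traps is the exact worst-case condition for global steering. Beyond that condition, ignorance of the game costs no budget, but it can cost exponential time.

The results need compact action sets and myopic responses. They give global convergence, not Lyapunov stability of the adaptive closed loop. Open questions include an efficient implementation for nonmonotone links and optimal rates under persistent random shocks.
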